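# The optimal trade-off between statistical power and patient benefit in response adaptive designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with $n$ subjects, two treatments, immediate responses and allocation probabilities in $[\gamma,1-\gamma]$, $0\le\gamma<1/2$, ends with a two-sided level $\alpha$ test. Its gain is the expected proportion of subjects on the better treatment minus $1/2$, averaged over the two labelings of the treatments. The largest gain over all designs and all tests is determined, up to a factor $1+o(1)$, in two settings. In the first, responses follow a one-parameter exponential family on a bounded interior parameter range, and the power may fall at most $\epsilon$ below the asymptotic power of equal allocation, where $\epsilon\to0$ and $\epsilon\ge n^{-\rho}$ for some $\rho<1/2$. In the second, responses are normal with known common variance, and no power may be lost at any alternative relative to the $Z$ test under complete randomization. In each setting one explicit procedure attains the bound at all treatment effects of order at least $n^{-1/2}$. At effects of order $n^{-1/2}$, the optimal gain is an explicit constant divided by $\log(1/\epsilon)$ in the first setting and by $\log n$ in the second.

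*MSC:* 62L05, 62P10

*Keywords:* Average reward criterion; Restricted randomization; Response adaptive design of clinical trials; Statistical power; Stochastic curtailment

## 1. Introduction

A clinical trial has duties to two groups of patients. Future patients need a powerful comparison of the treatments, and the subjects in the trial need the better treatment. Response adaptive designs (RADs) serve the second group by letting the observed responses change the allocation probabilities. How much they can do without harming the first group is a central question of the subject (Hu and Rosenberger (2006)), and it remains disputed (Korn and Freidlin (2011); Robertson et al. (2023)).

One approach chooses a target proportion that compromises between the two duties (Rosenberger et al. (2001); Baldi Antognini and Giovagnoli (2010)) and steers the allocation to it. Hu and Rosenberger (2003) related the resulting power to the target and to the variability of the allocation. Trials are usually sized so that the treatment effect is of order $n^{-1/2}$. Equal allocation is then asymptotically most powerful (see Azriel et al. (2012) for binary responses), and a smooth symmetric target differs from $1/2$ by only $O(n^{-1/2})$. Upper confidence bound rules are also asymptotically balanced at such effects (Kalvit and Zeevi (2021)), as is a randomized rule studied by Kundu et al. (2026). Simchi-Levi and Wang (2023) found the order of the trade-off between regret and estimation error. These results do not say how many subjects can be moved to the better treatment for a given loss of power.

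A second approach treats allocation as a Markov decision process. Cheng and Berry (2007) optimized over designs whose allocation probabilities are bounded below. Yi and Wang (2023) studied this class under the average reward criterion, for which the optimal design gives the better treatment to a proportion $1-\gamma$ of the subjects. They examined the accompanying loss of power by simulation. Baas et al. (2024) added constraints on prior-averaged power and type I error and solved the resulting problems numerically.

We impose the power constraint at every alternative and solve the problem asymptotically, in the two settings described in the abstract. The upper bound covers every design in the class and every test. It is attained by complete randomization (CR) for a data-dependent initial period, followed by allocation to the leading treatment with probability $1-\gamma$, subject to one confirmation. For normal responses with known variance and large $n$, this procedure is strictly more powerful than the $Z$ test under CR at every alternative. At effects of order $n^{-1/2}$ it also moves order $n/\log n$ subjects to the better treatment, with the best possible constant. To our knowledge, neither the bound nor a design attaining it was known.

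The procedure combines known devices. Its confirmation step is stochastic curtailment (Lan et al. (1982)) in the parameter-free form of Xiong (1995). It restores balance with the biased coin of Efron (1971), and its order of phases resembles the double explore-then-commit rule of Jin et al. (2021).

Section 2 gives the model and the power constraints. Section 3 states the optimality theorem and the procedure. Section 4 evaluates the optimal gain, and Section 5 concludes. The proofs are in the Appendices.

## 2. The decision model for RADs and the power constraints

Responses to treatment $j=A,B$ are independent with density $\exp\{\theta_jy-\psi(\theta_j)\}$ relative to a fixed nondegenerate measure. Their mean is $m(\theta_j)=\psi'(\theta_j)$ and their variance is $\sigma^2(\theta_j)=\psi''(\theta_j)$. Binary, Poisson, exponential and normal responses are included. Larger means are better. Write $\theta=(\theta_A,\theta_B)$ and $\bar\theta=(\theta_B,\theta_A)$.

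The number of subjects $n$ is even. Subject $i$ has allocation $\delta_i$, equal to 1 for $A$ and 0 for $B$, and response $Y_i$, observed before the next allocation. Let $\mathcal F_i$ be the $\sigma$ algebra generated by the first $i$ allocations and responses. A design is a sequence $\pi_i=P(\delta_i=1\mid\mathcal F_{i-1})$, which may depend on $n$. For fixed $\gamma\in[0,1/2)$, let
$$\Pi_\gamma=\{\pi:\gamma\le\pi_i\le1-\gamma\text{ for all }i\}.$$
Thus $\Pi_0$ contains all designs. Let $N_j(t)$ be the size of group $j$ after $t$ subjects, $N_j=N_j(n)$ and $D=(N_A-N_B)/n$.

For $\theta_A>\theta_B$, the gain of a design is
$$G(\pi,\theta)=\tfrac12\{E_\theta(N_A/n)+E_{\bar\theta}(N_B/n)\}-\tfrac12 .$$
For a design that treats the labels symmetrically, this is $E_\theta(N_A/n)-1/2$, and the average reward exceeds that of CR by $G(\pi,\theta)\{m(\theta_A)-m(\theta_B)\}$. The optimal value of Yi and Wang (2023) corresponds to $G=1/2-\gamma$.

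A test of $\theta_A=\theta_B$ is an $\mathcal F_n$-measurable rejection probability $\phi$. Fix $\alpha\in(0,1)$, let $Z$ be standard normal, and define $z$ by $P(|Z|>z)=\alpha$. The standardized effect and the usual asymptotic power of equal allocation are
$$h=\frac{\sqrt n\,\{m(\theta_A)-m(\theta_B)\}}{\sqrt{2\sigma^2(\theta_A)+2\sigma^2(\theta_B)}},\qquad \beta(h)=P(|Z+h|>z).$$

We consider two settings. Each specifies the feasible pairs $(\pi,\phi)$, a number $L$ and a function $d$.

**Setting I (small loss of power).** The parameters lie in a bounded open interval $\Theta$ whose closure is interior to the natural parameter space. The tolerance $\epsilon=\epsilon_n$ tends to zero, and $\epsilon\ge n^{-\rho}$ for some fixed $\rho<1/2$. A pair with $\pi\in\Pi_\gamma$ is feasible if, throughout $\Theta^2$,
$$E_\theta\phi\le\alpha\ \text{ when }\theta_A=\theta_B,\qquad E_\theta\phi\ge\beta(h)-\epsilon\ \text{ when }\theta_A\ne\theta_B .$$
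Put $L=\log(1/\epsilon)$ and $d(x)=\big||x|-z\big|$.

**Setting II (no loss of power).** Responses are normal with arbitrary means and known common variance, taken to be 1. Under CR the $Z$ test has exact power $\beta_{CR}(h)=E\beta(h\sqrt{1-D^2})$, with the convention that it rejects with probability $\alpha$ if a group is empty. A pair with $\pi\in\Pi_\gamma$ is feasible if it has level $\alpha$ and $E_\theta\phi\ge\beta_{CR}(h)$ at every alternative. Put $\epsilon=1/n$, $L=\log n$ and $d(x)=(|x|-z)_+$.

In both settings, let $\eta=L^{-2}$.

## 3. The optimal gain and the allocation procedure

We first describe what feasibility requires of a design under the null hypothesis. Let $P_\mu$ refer to $\theta_A=\theta_B=\mu$, and define
$$e_i=\frac{Y_i-m(\mu)}{\sigma(\mu)\sqrt n},\qquad T_t=\sum_{i\le t}(2\delta_i-1)e_i,\qquad S_t=\sum_{i\le t}e_i .$$
The next two lemmas hold in both settings, uniformly over feasible pairs. They are uniform over $\mu$ in compact subsets of $\Theta$ in Setting I, and over all $\mu$ in Setting II.

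**Lemma 3.1.** *Every feasible pair satisfies*
$$P_\mu\big(|D|\ge\eta,\ z-2\eta\le|T_n|\le z-\eta\big)\le e^{-L+o(L)} .$$

The reason is that a nearly most powerful test must nearly agree with the test $|T_n|>z$ for every $\mu$. When the groups are unequal, these tests disagree with one another.

Call the trial *committed* at time $t$ if
$$\max\{N_A(t),N_B(t)\}+\gamma(n-t)\ge(\tfrac12+\eta)n .$$
After commitment, a design in $\Pi_\gamma$ has only a negligible chance of restoring balance.

**Lemma 3.2.** *For a feasible pair, let $\tau$ be a stopping time with $w=1-\tau/n\ge\eta$. Let $F\in\mathcal F_\tau$ be an event on which the trial is committed at time $\tau$, and put $J=(|T_\tau|-z)^2/(2w)$. Then*
$$E_\mu[e^{-J};F]\le e^{-L+o(L)} .$$

Both lemmas are proved in Appendix A.

To state the optimal gain, put
$$v(a,b)=\frac1{4a}+\frac1{4b}-1,\qquad v_\gamma(u)=v\big(\tfrac12-\gamma u,\ \tfrac12-(1-\gamma)u\big),\quad 0\le u<\tfrac12 .$$
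The arguments in $v_\gamma(u)$ are the group sizes, divided by $n$, from which balance can just be restored when $un$ subjects remain. The function $v_\gamma$ is increasing and convex, with $v_\gamma(0)=0$ and $v_\gamma'(0)=1$. Solving a quadratic equation gives
$$U(s):=\sup\{u<\tfrac12:v_\gamma(u)\le s\}=\min\left\{\frac12,\ \frac{2s}{1+2s+\sqrt{1+4(1-2\gamma)^2s(1+s)}}\right\}.$$
We have $U(s)\le s$, $U(s)\sim s$ as $s\to0$, and $U(\infty)=1/2$. Define
$$G^*(h)=(1-2\gamma)\,E\left[\operatorname{sgn}(Z+h)\,U\!\left(\frac{d(Z+h)^2}{2L}\right)\right].$$

**Theorem 3.3.** *Consider either setting and let $n\to\infty$. Let $\theta$ depend on $n$, with $\liminf h>0$. In Setting I, assume that $\theta$ stays in a compact subset of $\Theta^2$.*

*(1) Every sequence of feasible pairs satisfies $G(\pi,\theta)\le(1+o(1))G^*(h)$.*

*(2) The procedure $(\pi^*,\phi^*)$ given below, which does not depend on $\theta$, is feasible for all large $n$ and satisfies $G(\pi^*,\theta)=(1+o(1))G^*(h)$.*

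*(3) In Setting II, for all $n\ge n_0(\alpha,\gamma)$, this procedure has size exactly $\alpha$ and power strictly greater than $\beta_{CR}$ at every alternative.*

The optimal gain has two simple forms. Let
$$\Gamma(h)=E[\operatorname{sgn}(Z+h)\,d(Z+h)^2]=e^{-h^2/2}E[d(Z)^2\sinh(h|Z|)] .$$
This function is continuous and positive for $h>0$, and $\Gamma(h)\sim h^2$ as $h\to\infty$. If $\liminf h>0$ and $h^2/(2L)\to s$, dominated convergence gives
$$G^*(h)\sim\frac{(1-2\gamma)\Gamma(h)}{2L}\quad(s=0),\qquad G^*(h)\to(1-2\gamma)U(s)\quad(0<s\le\infty).\tag{3.1}$$

We now define the procedure. Let $\bar Y_j$ be the current sample means, and let $\hat\sigma_j=\sigma(\hat\theta_j)$, where $\hat\theta_j$ maximizes the likelihood over the closure of $\Theta$. In Setting II, $\hat\sigma_j=1$. The current estimate of $h$ and the final Wald statistic are
$$\hat h=\frac{\sqrt n(\bar Y_A-\bar Y_B)}{\sqrt{2\hat\sigma_A^2+2\hat\sigma_B^2}},\qquad W=\frac{\bar Y_A-\bar Y_B}{\sqrt{\hat\sigma_A^2/N_A+\hat\sigma_B^2/N_B}} .$$
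Both are set to 0 if a group is empty. Let $\lambda=L^{-1/8}$ and $c_u=\sqrt{2Lv_\gamma(u)}$, and let $\mathcal U$ consist of the positive multiples of $\eta$ not exceeding $1/2-L^{-1/2}$.

**Step 1.** Use CR. For $u\in\mathcal U$ in decreasing order, compute $\hat h$ when $\lceil2un\rceil$ subjects remain. At the first $u$ with $d(\hat h)\ge(1+2\lambda)c_u$, name the treatment with the larger sample mean the leader, breaking a tie at random, and go to Step 2. If no such $u$ is found, go to Step 3 after the last look.

**Step 2.** Allocate each of the next $\lfloor(1-\eta)un\rfloor$ subjects to the leader with probability $1-\gamma$, and recompute $\hat h$. If $d(\hat h)\ge(1+\lambda)c_u$, we say that *confirmation* occurs, and all remaining subjects are allocated in the same way. Otherwise go to Step 3.

**Step 3.** Allocate each remaining subject to the currently smaller group with probability $1-\gamma$. Use a fair coin when the groups are equal.

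In Setting I, $\phi^*$ is the Wald test that rejects when $|W|>z+\epsilon$. In Setting II, $\phi^*$ rejects if confirmation occurs, if $|N_A-N_B|>\log^2n$, or if $|W|>z'$. Here $z'=z+o(1/n)$ is chosen to give size $\alpha$. Rejection on the imbalance alone has negligible probability, and is included so that part (3) holds at arbitrarily large effects.

Theorem 3.3 is proved in Appendices B and C.

## 4. Numerical studies

The values in this section are computed from (3.1). They are asymptotic values and do not come from simulation. The response distribution enters only through $h$, so in Setting I they apply equally to binary and exponential responses.

Consider first a trial with $\alpha=0.05$ and asymptotic power 0.90, so that $h\approx3.24$. The optimal gain is asymptotically about $1.32(1-2\gamma)/\log(1/\epsilon)$ in Setting I and $1.30(1-2\gamma)/\log n$ in Setting II. By comparison, a fixed allocation proportion $1/2+x$ loses power of order $x^2$. It therefore permits only $x=O(\sqrt\epsilon)$, even when it favors the right treatment.

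For larger effects, suppose that $h^2/(2L)\to s\in(0,\infty)$, or equivalently $1-\beta(h)=\epsilon^{s+o(1)}$. Table 1 gives the optimal limiting proportion on the better treatment, for unrestricted designs and for the two values of $\gamma$ used by Yi and Wang (2023).

**Table 1.** Values of $1/2+(1-2\gamma)U(s)$.

| $\gamma$ | $s=0.25$ | $s=0.5$ | $s=1$ | $s=2$ |
|---|---|---|---|---|
| 0 | 0.667 | 0.750 | 0.833 | 0.900 |
| 0.25 | 0.594 | 0.650 | 0.711 | 0.750 |
| 0.35 | 0.559 | 0.596 | 0.639 | 0.650 |

For $\gamma=0$, the smallest limiting proportion on the inferior treatment is $1/(2+4s)$. For $\gamma>0$, the proportion $1-\gamma$ that is optimal for average reward is compatible with the power constraint exactly when
$$s\ge\frac1{2\gamma(1-\gamma)}-1 .$$
This threshold is $5/3$ for $\gamma=0.25$.

## 5. Conclusion

For two-treatment trials with a two-sided test, we have found the asymptotically largest patient benefit compatible with a small loss of power in exponential families, and with no loss of power for normal responses with known variance. In each setting one procedure is optimal at all effects of order at least $n^{-1/2}$, so no prior distribution or target proportion has to be chosen.

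The tuning constants were chosen for the proofs and would need calibration at practical sample sizes. We have not solved the problem for a fixed positive $\epsilon$, or the problem without loss of power for non-normal responses. Delayed responses and time trends are not covered.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

Throughout the Appendices, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $r_n=n^{-1/2}(\log n)^C$. In both settings $L\le\log n$. In Setting I, $r_n=o(\epsilon)$.

We use three preliminary facts. First, suppose $\theta_j=\mu+x_j/(\sigma(\mu)\sqrt n)$ with $|x|=O(\log n)$. Let $j(i)$ be the treatment of subject $i$. The allocation probabilities cancel from the likelihood ratio, so Taylor expansion of $\psi$ gives
$$\log\frac{dP_\theta}{dP_\mu}\bigg|_{\mathcal F_\tau}=\sum_{i\le\tau}\Big(x_{j(i)}e_i-\frac{x_{j(i)}^2}{2n}\Big)+O(r_n),\qquad h=\frac{x_A-x_B}2+O(r_n).\tag{A.1}$$
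The error bounds are deterministic. In Setting II the errors vanish for every $x$.

Second, under $P_\mu$ the variable $e_i$ is independent of $(\mathcal F_{i-1},\delta_i)$, and $\log E_\mu e^{ye_i}=(1+o(1))y^2/(2n)$ for $y=o(\sqrt n)$. Hence $E_\mu e^{y|T_t|}\le2e^{y^2}$ for $0\le y\le C\log n$. For $w=1-t/n\ge\eta$ and the same range of $y$, Chernoff's bound gives
$$P_\mu(|T_n-T_t|>y\sqrt w)\le2e^{-y^2/3}.\tag{A.2}$$
The same bounds hold for $S$.

Third, let $g$ be locally Lipschitz with $|g'(x)|\le Ke^{|x|}$, and put $g_w(x)=Eg(x+\sqrt wZ)$. For every stopping time $\tau\le n$ and $F\in\mathcal F_\tau$,
$$\big|E_\mu[g(T_n)-g_{1-\tau/n}(T_\tau);F]\big|\le CKn^{-1/2}\log n .\tag{A.3}$$
We prove this by Lindeberg's method with Gaussian smoothing, as in Bolthausen (1982). With $w=1-i/n$, the conditional mean of the $i$th increment of $g_{1-i/n}(T_i)$ is
$$E_\mu\big[g_w(T_{i-1}+(2\delta_i-1)e_i)-g_w(T_{i-1}+Z/\sqrt n)\mid\mathcal F_{i-1}\big].$$
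The two added variables have the same first two conditional moments, and
$$|g_w'''(x)|=w^{-1}\big|E[g'(x+\sqrt wZ)(Z^2-1)]\big|\le CKe^{|x|}/w .$$
The conditional mean is therefore at most $CKe^{|T_{i-1}|}n^{-3/2}/w$ in absolute value for $i<n$. For $i=n$, the bound on $g'$ gives $CKe^{|T_{n-1}|}n^{-1/2}$. Summing over $i>\tau$ proves (A.3). In Setting II every conditional mean is zero, and so is the left side of (A.3).

**Proof of Lemma 3.1.** Average the power constraint over the two alternatives $x=\pm(1,-1)$. By (A.1),
$$E_\mu[\phi\cosh T_n]\ge e^{1/2}\beta(1)-C\epsilon .$$
In Setting II this uses $\beta_{CR}(1)\ge\beta(1)-C/n$, which holds because $ED^2=1/n$ under CR.

For $g(x)=(\cosh x-\cosh z)_+$ we have $Eg(Z)=e^{1/2}\beta(1)-\alpha\cosh z$. Since $E_\mu\phi\le\alpha$, (A.3) with $\tau=0$ yields
$$E_\mu\big[g(T_n)-\phi\,(\cosh T_n-\cosh z)\big]\le C\epsilon .$$
The integrand equals $|\cosh T_n-\cosh z|$ multiplied by $\phi$ when $|T_n|\le z$, and by $1-\phi$ otherwise. Therefore
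$$E_\mu[\phi;|T_n|\le z-\eta]+E_\mu[1-\phi;|T_n|\ge z+\eta]\le C\epsilon/\eta .\tag{A.4}$$

Let $R$ be the event in the lemma, and put $\mu^\pm=\mu\pm4/(\sigma(\mu)\sqrt n)$. On $R$, the versions of $T_n$ computed at $\mu^\pm$ equal $T_n\mp4D+O(n^{-1/2})$. At least one of them has absolute value at least $z+\eta$. On $\{|S_n|\le2\sqrt L\}$, (A.1) gives $dP_{\mu^\pm}/dP_\mu\ge e^{-9\sqrt L}$.

Write $P_\mu(R)=E_\mu[\phi;R]+E_\mu[1-\phi;R]$. Bound the first term by (A.4) at $\mu$, and the second by (A.4) at $\mu^\pm$ together with (A.2) for $S_n$. This gives
$$P_\mu(R)\le(1+2e^{9\sqrt L})\,C\epsilon/\eta+2e^{-4L/3}=e^{-L+o(L)}.\qquad\square$$

**Proof of Lemma 3.2.** On $F$, the Azuma–Hoeffding inequality shows that $|D|\ge\eta$ with conditional probability at least $1-e^{-n\eta^2/2}$.

Let $g$ be the even function whose graph is an isosceles triangle of height 1 over each of the two intervals $z-2\eta\le|x|\le z-\eta$, and which is zero elsewhere. Lemma 3.1 and (A.3), with $K=2/\eta$, give
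$$E_\mu[g_w(T_\tau);F]\le e^{-L+o(L)} .$$
If $J\le L$, then $w\ge\eta$ implies
$$g_w(T_\tau)\ge c\eta\exp\{-(\sqrt J+\sqrt{2\eta})^2\}\ge c\eta e^{-J-1}.$$
The event $J>L$ contributes at most $e^{-L}$ to $E_\mu[e^{-J};F]$. The lemma follows. $\square$

## Appendix B. Proof of Theorem 3.3(1)

By passing to subsequences, assume that $h^2/(2L)\to s\in[0,\infty]$ and that $h$ has a limit in $(0,\infty]$.

**Case $s=0$.** Take $\mu=(\theta_A+\theta_B)/2$, so that $x_A=-x_B=x_0$ with $x_0=h+O(r_n)$. Fix $\kappa\in(0,1/4)$. For $1\le k\le1/\eta$, put $t_k=n-\lceil k\eta n\rceil$ and $w_k=1-t_k/n$.

Lemma 3.2, (A.2) and the Azuma–Hoeffding inequality give, respectively, the following three statements. They hold for all $k$ outside an event of $P_\mu$-probability at most $e^{-cL}$, where $c$ depends on $\kappa$.

1. If the trial is committed at $t_k$, then $\big||T_{t_k}|-z\big|\ge(1-\kappa)\sqrt{2Lw_k}$.
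2. $|T_n-T_{t_k}|\le\kappa\sqrt{2Lw_k}$.
3. Neither treatment is given to more than $\{(1-\gamma)w_k+\eta\}n$ subjects after $t_k$.

Suppose $|D|/2\ge(1-2\gamma)w_k+2\eta$. By the third statement, the trial is committed at $t_k$. The first two then give $\big||T_n|-z\big|\ge(1-2\kappa)\sqrt{2Lw_k}$. Commitment is impossible for the last index $k$, since then $t_k\le\eta n$. Taking the largest $k$ for which the supposition holds, if there is one, we obtain in Setting I
$$\frac{|D|}2\le\frac{(1-2\gamma)\,d(T_n)^2}{2L(1-2\kappa)^2}+5\eta\tag{B.1}$$
outside an event of probability $e^{-cL}$.

In Setting II the same argument proves (B.1) when $|T_n|>z-\eta$. It remains to show that $\{|T_n|\le z-\eta,\ |D|\ge\eta\}$ has probability at most $e^{-cL}$. By (A.4), it suffices to bound $E_\mu[1-\phi;|D|\ge\eta]$.

Take $K=L^6$ and the alternative $x=(K-\eta K,-K-\eta K)$, whose standardized effect is $K$. On $\{D\ge\eta,\ |T_n|\le L,\ |S_n|\le L\}$ its log likelihood ratio is
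$$KT_n-\eta KS_n-\tfrac12K^2(1+\eta^2-2\eta D)\ge-\tfrac12K^2+\tfrac12L^8-2L^7 .$$
Under CR, $P(D^2>n^{-1/2})\le2e^{-\sqrt n/2}$, so $1-\beta_{CR}(K)\le\exp(-K^2/2+CK)$. Feasibility and (A.2) now give
$$E_\mu[1-\phi;D\ge\eta]\le e^{-L^8/3}+4e^{-L^2/3}.$$
The event $D\le-\eta$ is handled symmetrically. Thus (B.1) holds in both settings.

By (A.1),
$$G(\pi,\theta)=\tfrac14(E_\theta D-E_{\bar\theta}D)\le E_\mu\Big[\frac{|D|}2e^{-x_0^2/2}\sinh(x_0|T_n|)\Big]+O(r_n).$$
By the Cauchy–Schwarz inequality and $x_0^2=o(L)$, the event on which (B.1) fails contributes $o(1/L)$. The term $5\eta$ contributes $O(\eta)$. For the remaining term we have
$$E_\mu\big[d(T_n)^2e^{-x_0^2/2}\sinh(x_0|T_n|)\big]\le(1+o(1))\Gamma(h).$$
For bounded $h$, this holds because $T_n$ is asymptotically standard normal by (A.3) and has bounded exponential moments. For $h\to\infty$, replace $\sinh$ by $\cosh$ and use (A.1). The left side is then at most $(1+o(1))(E_\theta+E_{\bar\theta})[d(T_n)^2]/2$. This is $(1+o(1))h^2$, since under $\theta$ and $\bar\theta$ the variable $T_n$ is $\pm h+o(1)$ plus a martingale with bounded variance.

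Letting $\kappa\downarrow0$ and using (3.1) proves this case.

**Case $s>0$.** If $U(s)=1/2$, the claim follows from $EN_j\ge\gamma n$. Otherwise $s<\infty$, and we fix $u\in(U(s),1/2)$, so that $v_\gamma(u)>s$. Put $b=1/2-(1-\gamma)u$. Choose $a$ slightly larger than $1/2-\gamma u$, so that $w_0=1-a-b>0$ and $v_0=v(a,b)>s$. Then $a+\gamma w_0>1/2$.

Let $\tau$ be the first time at which $N_A(t)\ge an$ or $N_B(t)\ge bn$, and let $F=\{N_A(\tau)\ge an\}$. Since $\tau\le(a+b)n+1$, the trial is committed at $\tau$ on $F$. We show that $P_\theta(F)\to0$.

Choose $\mu$, within $O(\sqrt{L/n})$ of $\theta_A$, so that
$$(x_A,x_B)=(1+o(1))\,\frac h{v_0}\Big(\frac1{2a}-1,\ 1-\frac1{2b}\Big).$$
This is possible because the two entries of the last vector differ by $2v_0$. Define
$$Q(a',b')=\frac12\Big\{a'x_A^2+b'x_B^2+\frac{(a'x_A-b'x_B)^2}{1-a'-b'}\Big\}.$$
With $y=(a'x_A-b'x_B)/(1-a'-b')$, the partial derivatives of $Q$ are $(x_A+y)^2/2$ and $(x_B-y)^2/2$. Hence $Q$ is nondecreasing in each argument. Substitution gives $Q(a,b)=(1+o(1))h^2/(2v_0)$.

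Let $(a',b')=(N_A(\tau),N_B(\tau))/n$, and let $\ell$ be the log likelihood ratio in (A.1). Under $P_\theta$, centering the responses and bounding the martingale variances gives
$$\ell=\tfrac12(a'x_A^2+b'x_B^2)+O_P(\sqrt L),\qquad T_\tau=a'x_A-b'x_B+O_P(1).$$
Therefore $\ell+J=Q(a',b')+o_P(L)\le\{s/v_0+o_P(1)\}L$. For fixed $q\in(s/v_0,1)$, Lemma 3.2 yields
$$P_\theta(F)\le o(1)+E_\mu[e^\ell;F,\ \ell+J\le qL]\le o(1)+e^{qL}E_\mu[e^{-J};F]\to0 .$$
It follows that
$$E_\theta N_B\ge E_\theta[N_B(\tau)+\gamma(n-\tau);F^c]\ge\{b+\gamma w_0-o(1)\}n .$$
As $a\downarrow1/2-\gamma u$ and then $u\downarrow U(s)$, the quantity $b+\gamma w_0$ tends to $1/2-(1-2\gamma)U(s)$. The same argument applies to $E_{\bar\theta}N_A$, and (3.1) completes the proof. $\square$

## Appendix C. Proof of Theorem 3.3(2) and (3)

**Approximation of the trial.** Generate in advance a list of $n$ responses $Y_{1j},\dots,Y_{nj}$ for each treatment. The $k$th subject allocated to $j$ has response $Y_{kj}$.

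We use the strong approximation theorem of Komlós et al. (1976), with the uniform constants of Sakhanenko (1984). It states that the first $n$ partial sums of independent identically distributed variables, with mean 0, variance 1 and a finite exponential moment of their absolute value, can be coupled with a Brownian motion to within $C\log n$, except with probability $O(n^{-2})$. The constants depend only on the exponential moment bound. Thus there are independent standard Brownian motions $X_A,X_B$ for which the first statement below holds. All four statements hold outside an event of probability $O(n^{-2})$, uniformly in $\theta$.

1. For all $k\le n$ and both treatments, $\big|\sum_{i\le k}\{Y_{ij}-m(\theta_j)\}-\sigma(\theta_j)\sqrt nX_j(k/n)\big|\le C\log n$.
2. For $t,t'\in[0,1]$, $|X_j(t)-X_j(t')|\le(|t-t'|+1/n)^{1/2}\log n$.
3. For all $t$, $|N_A(t)-\sum_{i\le t}\pi_i|\le\sqrt n\log n$.
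4. If Step 3 is used, then $|N_A-N_B|\le\log^2n$.

The second and third statements follow from Gaussian and Azuma–Hoeffding bounds.

For the fourth, the absolute imbalance in Step 3 is a reflected random walk with drift $-(1-2\gamma)$. Its stationary law has geometric tails. On entry to Step 3, the number of remaining subjects multiplied by $1-2\gamma$ exceeds the absolute imbalance by at least $c\eta^2n$, by the third statement. Couple the walk monotonically with a stationary copy of the same parity. By Hoeffding's inequality, the larger copy reaches zero before the end, except with probability $O(n^{-2})$. Both are then zero, and from that time the signed imbalances can be kept equal. This proves the fourth statement.

Step 3 does not use responses. The coupling therefore also gives a variable $N^\circ$, independent of the response lists, such that
$$|2N^\circ-n|\le\log^2n,\qquad P(\text{Step 3 is used and }N_A\ne N^\circ)=O(n^{-2}).\tag{C.1}$$

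We work on the event where the four statements hold. From the first look onward, both groups have at least $nL^{-1/2}/2$ subjects.

Suppose first that $|h|>\log^2n$. Then $\bar Y_A-\bar Y_B=(1+o(1))\{m(\theta_A)-m(\theta_B)\}$ at every look, while $c_u=O(L^{3/4})$. The better treatment is named at the first look and is confirmed, and $|W|\ge cL^{-1/4}\log^2n$. The power is $1-O(n^{-2})$ and the gain tends to $1/2-\gamma$. This proves the assertion about the gain, and the power constraint of Setting I, for these effects. In the next two parts of the proof we therefore assume $|h|\le\log^2n$.

Define
$$H(a,b)=h+\frac{X_A(a)}{2a}-\frac{X_B(b)}{2b},\qquad H_0=H(\tfrac12,\tfrac12)\sim N(h,1).$$
If $p\le p'$ coordinatewise, then $H(p)-H(p')$ is centered normal with variance $v(p)-v(p')$. All true and estimated variances agree up to a factor $1+O(r_n)$. Hence, at group sizes $(an,bn)$,
$$\hat h=H(a,b)+O(r_n),\qquad W=\frac{H(a,b)}{\sqrt{1+v(a,b)}}+O(r_n).\tag{C.2}$$
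In particular, $W=H_0+O(r_n)$ when Step 3 is used.

For $u\in\mathcal U$ and leader $A$, the nominal group sizes divided by $n$ at the look, at the confirmation check, and at the end after confirmation are
$$p_1=(\tfrac12-u,\tfrac12-u),\quad p_2=p_1+(1-\eta)u\,(1-\gamma,\gamma),\quad p_3=p_1+2u\,(1-\gamma,\gamma).$$
For leader $B$, interchange the coordinates. By the second and third statements, these points may replace the actual sizes in (C.2), with error $O(n^{-1/5})$. This error is $o(\lambda c_u)$, because $c_u\ge L^{-1/2}$. We have $p_1\le p_2\le p_3$ and $p_2\le(1/2,1/2)$. Using $v_\gamma(u)\ge u$, we also have
$$0\le v(p_3)\le v(p_2)=v_\gamma(u)\{1+O(1/L)\},\qquad v(p_2)\le v(p_1)\le L^{1/2}v_\gamma(u).\tag{C.3}$$

**The gain.** By (C.3), outside an event of probability $O(L^2e^{-L^{1/4}/16})=o(1/L)$,
$$|H(p_i)-H_0|\le\lambda c_u/4$$
for $i=1,2$, all $u\in\mathcal U$ and both leaders. Every estimate $\hat h$ used in Steps 1 and 2 is then within $\lambda c_u/3$ of $H_0$.

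Let $\hat u$ be the selected value of $u$, with $\hat u=0$ if none is selected, and put $U_0=U(d(H_0)^2/(2L))$. Since $d$ is 1-Lipschitz, selection of $u$ implies both confirmation and $d(H_0)\ge c_u$. Conversely, a look with $d(H_0)\ge(1+3\lambda)c_u$ ends Step 1. Convexity of $v_\gamma$ gives
$$(1+3\lambda)^{-2}U_0-\eta\le\hat u\le U_0 .$$

At selection, $|\hat h-H_0|\le\lambda d(H_0)/3$. The leader therefore agrees with the sign of $H_0$ unless $|H_0|\le\lambda z$. That event has probability $O(\lambda)$, and on it $U_0=O(1/L)$. Finally, $D/2=\pm(1-2\gamma)\hat u+O(r_n)$, with the positive sign when the leader is $A$. The design is symmetric, so
$$G(\pi^*,\theta)=G^*(h)+O(\lambda EU_0)+o(1/L).$$
By (3.1) and $U(s)\le\min(s,1/2)$, both $EU_0$ and $1/L$ are $O(G^*(h))$. This proves the assertion about the gain in both settings.

**Feasibility in Setting I.** By (C.3), outside an event of probability $O(L^2e^{-(1+\lambda/2)L})=o(\epsilon)$, both $|H(p_2)-H_0|$ and $|H(p_2)-H(p_3)|$ are at most $(1+\lambda/2)c_u$ for all $u$ and both leaders. On this event, in either setting,
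$$\text{confirmation puts }|H_0|\text{ and }|H(p_3)|\text{ on the same side of }z\text{ as }|\hat h|,\text{ at distance at least }\lambda c_u/3.\tag{C.4}$$

Since $\lambda\sqrt L\to\infty$ and $v_\gamma(u)\ge L^{-2}$,
$$z\{\sqrt{1+v(p_3)}-1\}+(\epsilon+Cn^{-1/5})\sqrt{1+v(p_3)}=o(\lambda c_u).$$
By (C.2) and (C.4), after confirmation $|W|>z+\epsilon$ if and only if $|H_0|>z+\epsilon$. Without confirmation, $W=H_0+O(r_n)$. Hence, uniformly in $\theta$,
$$E_\theta\phi^*=P(|Z+h|>z+\epsilon)+o(\epsilon).$$
At $h=0$ this is at most $\alpha-c\epsilon+o(\epsilon)\le\alpha$. For every $h$ it is at least $\beta(h)-\sqrt{2/\pi}\,\epsilon-o(\epsilon)\ge\beta(h)-\epsilon$. The pair is therefore feasible.

**Size and power in Setting II.** The procedure is invariant under a common shift of the responses, so its null probabilities do not depend on the common mean. Denote them by $P_0$. Let $W^\circ$ be the $Z$ statistic of the first $N^\circ$ and $n-N^\circ$ entries of the two lists. Under $P_0$ it is exactly standard normal, and $W^\circ=H_0+O(r_n)$.

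By (C.1) and (C.4), outside an event of $P_0$-probability $o(1/n)$, one of two things happens. Either confirmation occurs and $|W^\circ|>z+\eta$, or Step 3 is used, $|N_A-N_B|\le\log^2n$ and $W=W^\circ$.

The null acceptance probability with critical value $y\le z+\eta$ is thus $P(|Z|\le y)+o(1/n)$, uniformly in $y$. It is continuous in $y$, so some $z'=z+o(1/n)$ gives size exactly $\alpha$. Let $\mathcal A$ be the resulting acceptance event, and put
$$M(h)=E[\cosh hZ;|Z|\le z]=e^{h^2/2}\{1-\beta(h)\}.$$
Apply the comparison with $W^\circ$ to the function $\cosh(hx)-1$, and add $P_0(\mathcal A)=1-\alpha$. There is $\omega=o(1/n)$, not depending on $h$, such that for every $h>0$,
$$E_0[\cosh hW;\mathcal A]\le M(h)+\omega\{\cosh(h(z+\omega))-1\}.$$
Since $M(h)\ge ce^{hz}/(1+h)$, the right side is at most
$$M(h)\{1+C\omega\min(h^2,h)e^{\omega h}\}\le M(h)e^{C\omega h^2}.\tag{C.5}$$

Put $I=1-D^2$. On $\{N_A=k\}$, the likelihood ratio of $\theta$ to the null with common mean $\{k\theta_A+(n-k)\theta_B\}/n$ is $\exp(h\sqrt I\,W-h^2I/2)$; compare Robbins and Siegmund (1974). Sum over $k$, using shift invariance and symmetry in the labels. Since $I\ge1-n^{-2}\log^4n$ on $\mathcal A$, (C.5) gives
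$$P_\theta(\mathcal A)=E_0\big[e^{-h^2I/2}\cosh(h\sqrt I\,W);\mathcal A\big]\le\{1-\beta(h)\}\exp\{h^2\,o(1/n)\},\tag{C.6}$$
where the $o(1/n)$ term does not depend on $h$.

It remains to bound the type II error of CR from below. For $h>0$,
$$-\frac{\partial}{\partial h}\log\{1-\beta(h)\}=h-E\big(Z+h\,\big|\,|Z+h|\le z\big)\ge c_0h$$
for some $c_0>0$. Indeed, the conditional mean vanishes at $h=0$, and its derivative is the variance of a truncated normal variable. This variance is continuous in $h$, less than 1, and tends to zero as $h\to\infty$.

Integrate from $h\sqrt I$ to $h$ and apply Jensen's inequality, with $E(1-I)=1/n$ under CR. This yields
$$1-\beta_{CR}(h)\ge\{1-\beta(h)\}\exp\{c_0h^2/(2n)\}.$$
For all large $n$, this strictly exceeds the bound (C.6) simultaneously for all $h>0$. Negative $h$ follows by symmetry. This proves part (3) and feasibility in Setting II. $\square$
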